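# A Sharp Law for Gating-Induced Regime Switching in Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention routing can amplify a representation difference that value transport alone would shrink. We determine how much of representation space this effect can occupy in a deep Transformer. Consider a model with context length $n$ and head dimension $d_h$ whose query and key matrices are arbitrary up to a Gaussian perturbation of relative size $\sigma$. When transport contracts at a fixed rate and the value pathway has bounded gain, the largest possible expected fraction of switching directions is of order

$$\min\Big\{1,\ \frac1\sigma\sqrt{\frac{\log n}{d_h}}\Big\}.$$

The upper bound holds for every input, mask, logit scale and depth. A construction attains it at every depth once $n$ exceeds a fixed power of $d_h$. The law follows from a bound on the whole singular spectrum of the difference between the true and the frozen-attention Jacobian. This bound is additive over layers and does not require contraction. For residual networks of depth $L$ with bounded transport, it shows that the two Jacobians have asymptotically the same singular value distribution whenever $L\log n=o(d_h)$.

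## 1 Introduction

Editing a model, steering it and training it all depend on how a small change to a hidden state travels through the remaining layers. This is hard to analyze because the change also alters which tokens attend to which. A common simplification is to freeze the attention weights, as in circuit analysis [8, 2] and local learning rules [17]. It is then important to know how much of the true response is lost.

Do and Thai [7] split the Jacobian of an attention layer into *value transport*, which remains after freezing, and query and key *gating*, which do not. They show that gating can turn a contracting direction into an expanding one. Their spectral test computes the dimension of this *regime switch* at a given operating point, and they leave multiple layers to future work. Existing sensitivity bounds do not settle that case: they grow with the scale of the logits and multiply across layers [12, 6, 9]. They allow gating to amplify every direction at once. We therefore ask: ***In how many directions can attention routing overcome value transport, when the weights and the depth are arbitrary?***

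The answer is governed by information. A head chooses among $n$ tokens, so its choice reveals at most $\log n$ nats about its query and key weights. This limits how sensitive the choice can be in many directions simultaneously. Sharpening the softmax can create very large derivatives in a few directions, but it cannot raise this limit. We show that the limit persists under composition, although later layers receive perturbations that earlier layers have already amplified and copied between tokens. Our contributions are the following.

- We prove a deterministic certificate for the end-to-end effect of gating. It is a sum of per-layer quantities evaluated along the forward pass (Theorem 1).
- We bound this certificate for all smoothed query–key weights, independently of the logit scale (Theorem 2). This gives a depth-independent bound on the switching dimension and justifies frozen attention in the bulk of the spectrum (Corollaries 1 and 2).
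- We show that the switching bound is optimal in context length, head dimension and noise level, at every depth (Theorem 3).

## 2 Related Work

**Sensitivity of self-attention.** Dot-product attention is not globally Lipschitz [12]. On tokens of norm at most $R$, Castin et al. [6] prove a bound whose leading term is $\|W_V\|\|W_{QK}\|R^2\sqrt n$. They also show that gating vanishes as $R\to\infty$ at a fixed generic configuration, a limit that is not uniform in the configuration. Emadi [9] gives distribution-dependent bounds in the maximum-over-tokens norm, and we use that norm for transport. These results concern the largest singular value, and the bounds are proportional to the logit scale. The exact rank of query gating is at most the dimension of the attended variation [7], which gives no restriction for generic long contexts.

**Jacobian spectra across depth.** The full singular spectrum is the central object of dynamical isometry [15]. Analyses of Transformers at initialization often use uniform attention [14] or a random-matrix model of attention [13]. Tomihari and Karakida [20] study Lyapunov exponents of recurrent attention. We bound the contribution of the attention derivative without modeling the attention matrix.

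**Fisher information and mutual information.** The determinant in Lemma 1 is a known approximation to mutual information in neural coding [4, 11]. The lemma is an immediate consequence of the reverse log-Sobolev inequality of Artstein-Avidan, Klartag, Schütt and Werner [3], in the form of Caglar et al. [5]. We claim no novelty for it.

**Positioning: a law that is uniform in weights and depth.** The transport–gating decomposition, reversal severity and switching dimension come from [7]. The perturbation model is that of smoothed analysis [18]. The functional $\det(I+|A|)$ is classical [16], our potential resembles the elliptical potential for linear bandits [1], and our lower bound uses sawtooth folding as in [19]. To our knowledge, the factorization of gating, the depth-additive certificate and the matching bounds are new.

## 3 Problem Setting

Consider $L$ blocks acting on $n\ge2$ tokens $x_j\in\mathbb R^d$, with $H$ heads per block. Put $d_h=d/H$. Suppressing the block index, a block computes

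$$
\begin{aligned}
u_j&=N(x_j), &
\alpha^h_{rj}&\propto\exp\big(\beta^h\langle W_Q^hu_r,\,R^h_{rj}W_K^hu_j\rangle+b^h_{rj}\big),\\
y_r&=\Big(W_V^h\sum_j\alpha^h_{rj}u_j\Big)_{h\le H}, &
x_r'&=f_r(x_r,y_r).
\end{aligned}\tag{1}
$$

The normalization $N$ takes values on the sphere of radius $\sqrt d$, with gains absorbed into the weights. The matrices $W_Q^h,W_K^h$ have size $d_k\times d$ with $d_k\le d$. The logit scale $\beta^h\ge0$ is arbitrary. The biases $b^h_{rj}\in[-\infty,\infty)$ encode positions and masks, and each row has an unmasked entry. The orthogonal matrices $R^h_{rj}$ describe rotary embeddings and equal $I$ unless stated otherwise. The map $f_r$ contains the output projection, residual connection and feed-forward sublayer. We only require $N$ and $f_r$ to be differentiable at the points visited.

We perturb and observe an *active set* $\mathcal A$ of $p$ tokens to which no other token attends. Examples are the whole sequence ($p=n$) and the last token of a causal model ($p=1$). Let $J_\ell\in\mathbb R^{pd\times pd}$ be the Jacobian of block $\ell$ on $\mathcal A$. Let $T_\ell$ be the same Jacobian with all attention weights frozen, and set

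$$J=J_L\cdots J_1,\qquad T=T_L\cdots T_1 .$$

Unmarked norms are Euclidean or spectral, and $\|T_\ell\|_\infty$ is the operator norm induced by $\max_r\|v_r\|$. We describe transport by numbers $\rho_\ell>0$ and $g_\ell\ge0$ such that, along the forward pass,

$$
\|T_\ell\|_\infty\le\rho_\ell,\qquad
\max_{r\in\mathcal A}\|\partial_yf_r\|\cdot\max_{j\in\mathcal A}\|N'(x_j)\|\cdot\Big(\sum_h\|W_V^h\|^2\Big)^{1/2}\le g_\ell .\tag{2}
$$

The *value gain* $g_\ell$ is the usual norm bound for the frozen attention branch. In particular, $\|T_\ell\|_\infty\le\max_r\|\partial_xf_r\|+g_\ell$. We write $\rho_*=\prod_\ell\rho_\ell$.

**Definition 1 (Switching Dimension).** For $\tau\in(0,1]$, let $d_{\rm sw}(\tau)$ be the largest dimension of a subspace on which every $v\ne0$ satisfies
$$\|Tv\|^2\le(1-\tau)\|v\|^2\qquad\text{and}\qquad\|Jv\|>\|v\|.$$

This is an end-to-end version of the effective switching dimension of [7], restricted to reversal severity at least $\tau$.

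**Definition 2 (Smoothed Transformer).** For $\sigma\in(0,1]$, a Transformer is *$\sigma$-smoothed* if each of its query and key matrices has the form
$$W=\overline W+\frac{\sigma}{\sqrt d}\,G,\qquad\|\overline W\|\le1,$$
where $G$ has independent standard Gaussian entries. The noise is independent across blocks, and between the query and key matrices of each head. The input and all other parameters are fixed arbitrarily.

Since $\beta^h$ is free, the condition $\|\overline W\|\le1$ only makes $\sigma$ a relative noise level. Gaussian initialization is the case $\overline W=0$, $\sigma=1$. Heads within a block may share matrices.

For a matrix $A$ with singular values $s_1\ge s_2\ge\cdots$, we use

$$\Phi(A)=\sum_i\log(1+s_i),\qquad \Lambda(A)=\log\det(I+A^\top A).$$

At most $\Phi(A)/\log(1+\varepsilon)$ singular values are $\varepsilon$ or larger. Our goal is to bound $\Phi\big((J-T)/\rho_*\big)$.

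## 4 Mechanism of Gating at Arbitrary Temperature

We begin with one block and isolate the part of gating that depends on the logit scale.

### 4.1 Routing Volume and the Factorization of Gating

Fix a head and a query token $r$, and write $q=W_Qu_r$ and $k_j=R_{rj}W_Ku_j$. Let $\operatorname{Cov}_\alpha$ denote covariance over $j$ under the weights $\alpha_{rj}$.

**Definition 3 (Routing Volume).** For a resolution $\omega>0$, define
$$
\begin{aligned}
D^Q&=\log\det\big(I+\omega^2\beta^2\,W_Q^\top\operatorname{Cov}_\alpha(k)\,W_Q\big),\\
D^K&=\log\det\big(I+\omega^2\beta^2\|q\|^2\|W_K\|^2\operatorname{Cov}_\alpha(u)/d\big).
\end{aligned}
$$
The routing volume $D_{\ell,r}$ of token $r$ in block $\ell$ is the sum of $D^Q+D^K$ over heads. We put $D_\ell=\sum_{r\in\mathcal A}D_{\ell,r}$.

For a matrix $B$ with $pd$ rows, $B_r$ denotes the $d$ rows belonging to token $r$.

**Proposition 1 (Factorization of Gating).** *Assume (2). For each $r\in\mathcal A$ there is a factorization $(J_\ell-T_\ell)_r=Y_{\ell,r}Z_{\ell,r}$ with*
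$$\|Y_{\ell,r}\|_F^2\le\frac{2dg_\ell^2}{\omega^2},\qquad \Lambda(Z_{\ell,r}B)\le2D_{\ell,r}\quad\text{whenever }\max_j\|B_j\|\le1 .$$

The proof is in Appendix B.2.

> **Insight.** The size of the first factor depends only on the value pathway. The logit scale enters the second bound, and only inside a log-determinant. The matrix $B$ stands for the earlier layers. It may correlate the tokens arbitrarily, for example by copying one perturbation to all of them.

### 4.2 An Information Limit on Routing Volume

Routing volume can be arbitrarily large at special weights. The next two results show that it is small on average near any weights.

**Lemma 1 (Information Limit).** *Let $\xi$ be a standard Gaussian vector, and let $\alpha_j(\xi)\propto\exp(\langle a_j,\xi\rangle+b_j)$ for arbitrary $a_j,b_j$ with $j\le n$. Draw an index $\iota$ from $\alpha(\xi)$. Then*
$$\mathbb E\log\det\big(I+\operatorname{Cov}_{\alpha(\xi)}(a)\big)\le2I(\xi;\iota)\le2\log n .$$

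**Proposition 2 (Routing Volume of a Smoothed Transformer).** *In a $\sigma$-smoothed Transformer, with $\omega=\sigma/5$,*
$$\mathbb E\,D_{\ell,r}\le5H\log n .$$
*With rotary embeddings the same holds after replacing $n$ by $n(1+2\beta^2d)$, where $\beta$ is the largest logit scale.*

Both proofs are in Appendix B.3.

> **Insight.** A head whose choice were sensitive to many independent directions of its weights would reveal information about each of them. A choice among $n$ tokens cannot do so. No separation between tokens and no margin between scores is needed.

## 5 Theory of Regime Switching Across Depth

Two effects complicate composition. A block can amplify some directions without bound before the next block acts. Transport can also copy a perturbation from one token to all others, which increases its Euclidean norm by a factor of $\sqrt p$. We now control both.

### 5.1 From One Block to Any Depth

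**Theorem 1 (Depth-Additive Certificate).** *For every Transformer (1), every input at which (2) holds, and every $\omega>0$,*
$$\Phi\Big(\frac{J-T}{\rho_*}\Big)\le\sum_{\ell=1}^L\Big(\frac{4g_\ell}{\omega\rho_\ell}\sqrt{pd\,D_\ell}+2D_\ell\Big).$$

The proof maintains a quadratic form on input perturbations that dominates the response of every token. Each block enlarges the form in the directions that gating has amplified, and routing volume bounds the growth of its determinant. See Appendix C.1.

> **Insight.** The certificate involves no randomness and applies to a trained model as it is. It does not require forming the end-to-end Jacobian.

### 5.2 A Spectral Law for Gating

Combining the certificate with Proposition 2 gives the main result. Define
$$\eta=\sqrt{\frac{\log n}{d_h}} .$$

**Theorem 2 (Spectral Law for Gating).** *Consider a $\sigma$-smoothed Transformer with any input, depth and logit scales. Fix numbers $\rho_\ell,g_\ell$, and let $\mathcal E$ be the event that (2) holds in every block. Then*
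$$
\frac1{pd}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\,\Phi\Big(\frac{J-T}{\rho_*}\Big)\Big]\le\sum_{\ell=1}^L\Big(45\,\frac{g_\ell}{\rho_\ell}\,\frac{\eta}{\sigma}+10\,\eta^2\Big).\tag{3}
$$
*With rotary embeddings, replace $n$ in $\eta$ by $n(1+2\beta^2d)$.*

The proofs of the theorem and of the next two corollaries are in Appendix C.2.

> **Insight.** The left side of (3) is an average over all $pd$ singular values. When the right side is small, gating is close to a low-rank correction, even if its operator norm is very large. In this regime, strong gating is necessarily anisotropic.

### 5.3 Effective Switching Dimension and Frozen Attention

The bound (3) grows linearly with depth. So does the logarithmic gain that a direction needs in order to escape contracting transport. The two cancel.

**Corollary 1 (Switching Dimension at Any Depth).** *In Theorem 2, let $\rho_\ell=\rho$ and $g_\ell=g$, and put $\chi=45g\eta/(\rho\sigma)+10\eta^2$.*

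1. *If $\rho<1$, then for every $L$,*
$$\frac{\mathbb E[\mathbf 1_{\mathcal E}\,d_{\rm sw}(\tau)]}{pd}\le\frac{2\chi}{\tau\log(1/\rho)} .$$
2. *For all $\rho,\gamma>0$ and every $L$,*
$$\frac1{pd}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\,\#\{i:s_i(J)>(\sqrt p+e^{\gamma L})\rho^L\}\Big]\le\frac\chi\gamma .$$

The second part bounds the fraction of finite-depth Lyapunov exponents that gating can lift above the transport rate. For residual networks we obtain the following.

**Corollary 2 (Accuracy of Frozen Attention).** *In Theorem 2, suppose $\rho_\ell\ge1+g_\ell$ for all $\ell$. For every $\varepsilon>0$,*
$$\frac1{pd}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\,\#\{i:s_i(J-T)>\varepsilon\}\Big]\le\frac{45\sigma^{-1}\eta\log\rho_*+10L\eta^2}{\log(1+\varepsilon/\rho_*)} .$$
*In particular, take any sequence of models with $\sigma^{-1}$ and $\rho_*$ bounded, $\mathbb P(\mathcal E)\to1$ and $L\log n=o(d_h)$. The Lévy distance between the empirical singular value distributions of $J$ and $T$ tends to zero in probability.*

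> **Insight.** Frozen attention gives the correct bulk spectrum at any temperature, even for contexts almost exponentially long in the head dimension. It can still miss the largest singular values, and these may dominate the response to a particular perturbation.

### 5.4 Sharpness of the Law

**Theorem 3 (Sharp Switching Dimension).** *There are absolute constants $c,C>0$ with the following property. Let $d_h\ge C$, $n\ge d_h^{12}$, $\sigma,\tau\in(0,1]$, $L\ge1$ and $1\le p\le n$. Take the supremum over all $\sigma$-smoothed Transformers, inputs and active sets of these sizes for which (2) holds almost surely with $\rho_\ell=g_\ell=1/2$. Then*
$$c\min\Big\{1,\frac\eta\sigma\Big\}\le\sup\frac{\mathbb E\,d_{\rm sw}(\tau)}{pd}\le\frac{160}{\tau}\min\Big\{1,\frac\eta\sigma\Big\}.$$

In the construction, the context stores a random binary code. Each head reads it with logits of variance at most a small multiple of $\log n$, so that attention still covers all coordinates of the code. The feed-forward map folds the result back near the starting point without shrinking perturbations. See Appendix C.3.

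> **Insight.** Gating can reverse a constant fraction of all directions precisely when $\log n\gtrsim\sigma^2d_h$. Taking $\sigma$ small also shows that some genericity assumption on the weights is necessary.

## 6 Conclusion

The fraction of directions in which routing can overcome contracting transport is governed by $\sigma^{-1}\sqrt{\log n/d_h}$, regardless of depth and logit scale. The same estimate shows when frozen attention reproduces the bulk of the Jacobian spectrum.

These are scaling laws, and we report no experiments. The constants in (3) are too large to be numerically informative at current head dimensions. The comparison scale $\rho_*$ is a product of operator norms, and $g_\ell$ is of order $\sqrt H$ for $H$ heads of unit norm. The lower bound uses a designed context, mask and feed-forward map. How closely trained models approach it remains open.

## References

1. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
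2. E. Ameisen et al. Circuit tracing: revealing computational graphs in language models. Transformer Circuits Thread, 2025.
3. S. Artstein-Avidan, B. Klartag, C. Schütt, E. Werner. Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality. J. Funct. Anal. 262, 2012.
4. N. Brunel, J.-P. Nadal. Mutual information, Fisher information, and population coding. Neural Computation 10, 1998.
5. U. Caglar, M. Fradelizi, O. Guédon, J. Lehec, C. Schütt, E. Werner. Functional versions of $L_p$-affine surface area and entropy inequalities. IMRN, 2016. arXiv:1402.3250.
6. V. Castin, P. Ablin, G. Peyré. How smooth is attention? ICML, 2024.
7. N. Do, M. T. Thai. A mixture-gated theory of anisotropic representation dynamics in Transformers. arXiv:2610.23242, 2026.
8. N. Elhage et al. A mathematical framework for Transformer circuits. Transformer Circuits Thread, 2021.
9. S. M. Emadi. Exact attention sensitivity and the geometry of Transformer stability. arXiv:2602.18849, 2026.
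10. R. Horn, C. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
11. W. Huang, K. Zhang. Information-theoretic bounds and approximations in neural population coding. Neural Computation 30, 2018.
12. H. Kim, G. Papamakarios, A. Mnih. The Lipschitz constant of self-attention. ICML, 2021.
13. T. Nait Saada, A. Naderi, J. Tanner. Mind the gap: a spectral analysis of rank collapse and signal propagation in attention layers. arXiv:2410.07799, 2024.
14. L. Noci et al. Signal propagation in Transformers: theoretical perspectives and the role of rank collapse. NeurIPS, 2022.
15. J. Pennington, S. Schoenholz, S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice. NeurIPS, 2017.
16. E. Seiler, B. Simon. An inequality among determinants. PNAS 72, 1975.
17. J. Shen, X. Li. Weight feedback computes the Jacobian transpose locally in modern deep networks. arXiv:2607.13380, 2026.
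18. D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM 51, 2004.
19. M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
20. A. Tomihari, R. Karakida. Recurrent self-attention dynamics: an energy-agnostic perspective from Jacobians. NeurIPS, 2025.
21. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

---

# Supplementary Material

Appendix A collects the notation. Appendix B treats a single block, and Appendix C proves the results on depth.

## A TABLE OF NOTATION

| Notation | Meaning |
|---|---|
| $n,\ d,\ H,\ L$ | Context length, width, heads per block, depth |
| $\mathcal A,\ p$ | Active set and its size |
| $J,\ T$ | Full and frozen-attention end-to-end Jacobians |
| $\rho_\ell,\ g_\ell,\ \rho_*$ | Transport bound, value gain, $\prod_\ell\rho_\ell$ |
| $\sigma,\ \omega,\ \eta$ | Noise level, resolution, $\sqrt{H\log n/d}$ |
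| $D_{\ell,r},\ D_\ell$ | Routing volume of a token and of a block |
| $\Phi(A),\ \Lambda(A)$ | $\sum_i\log(1+s_i)$ and $\sum_i\log(1+s_i^2)$ |

## B MATHEMATICAL DETAILS OF ATTENTION ROUTING

### B.1 Technical Setup

We use three published results.

- **Reverse log-Sobolev inequality** ([3]; [5, Theorem 1]). Let $\mu$ be a probability measure on $\mathbb R^k$ with density $e^{-\psi}$, where $\psi$ is convex. Then $\int\log\det\nabla^2\psi\,d\mu\le2(\mathsf h(\gamma_k)-\mathsf h(\mu))$. Here $\mathsf h$ is differential entropy and $\gamma_k$ is the standard Gaussian measure.
- **Oppenheim's inequality** [10]. If $A,B\succeq0$ and $A$ has unit diagonal, then their entrywise product satisfies $\det(A\circ B)\ge\det B$.
- **Gaussian matrices** (see [21]). An $a\times b$ standard Gaussian matrix has $\mathbb E\|G\|\le\sqrt a+\sqrt b$. By Gaussian concentration, $\mathbb P(\|G\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$.

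We also use subadditivity: for $A,B\succeq0$,
$$\log\det(I+A+B)\le\log\det(I+A)+\log\det(I+B).\tag{4}$$
Indeed, the left side equals $\log\det(I+A)+\log\det(I+B^{1/2}(I+A)^{-1}B^{1/2})$. In particular, $\Lambda$ is subadditive under stacking rows.

**Lemma 2.** *For compatible matrices $Y,Z$ and $t\in(0,1]$,*
$$\Phi(YZ)\le\frac t2\|Y\|_F^2+\frac1{2t}\Lambda(Z).$$

*Proof.* The polar decomposition gives a contraction $O$ with $OYZ=((YZ)^\top YZ)^{1/2}$. By Cauchy–Binet and Cauchy–Schwarz,
$$e^{\Phi(YZ)}=\det\Big([\,I\ \ OY\,]\begin{bmatrix}I\\Z\end{bmatrix}\Big)\le\det(I+OYY^\top O^\top)^{1/2}\det(I+Z^\top Z)^{1/2}.$$
Hence $\Phi(YZ)\le\frac12\|Y\|_F^2+\frac12\Lambda(Z)$. Apply this to $\sqrt tY$ and $Z/\sqrt t$, and use $\log(1+x/t)\le t^{-1}\log(1+x)$. ∎

### B.2 Factorization of Gating

*Proof of Proposition 1.* Let $\lambda=\max_{j\in\mathcal A}\|N'(x_j)\|$. If $\lambda=0$ there is no gating, so assume $\lambda>0$. Define $\Delta_jv=N'(x_j)v_j/\lambda$ for $j\in\mathcal A$, and $\Delta_j=0$ otherwise. If $\max_j\|B_j\|\le1$, then $\|\Delta_jB\|\le1$ for all $j$.

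Fix a head. Write $\alpha_j=\alpha_{rj}$, and let bars denote means under $\alpha$. When the scores change by $\delta s_j$, the change in the weights moves $\sum_j\alpha_ju_j$ by $\sum_j\alpha_j(u_j-\bar u)\,\delta s_j$. For a perturbation $v$,
$$\delta s_j=\lambda\beta\big(k_j^\top W_Q\Delta_rv+q^\top R_{rj}W_K\Delta_jv\big).$$

Let $U$ and $K$ have columns $\sqrt{\alpha_j}(u_j-\bar u)$ and $\sqrt{\alpha_j}(k_j-\bar k)$. Let $F$ have rows $\sqrt{\alpha_j}\,\beta q^\top R_{rj}W_K\Delta_j$. Since $\sum_j\alpha_j(u_j-\bar u)=0$, the gating response of the head is
$$\lambda\big(\beta\,UK^\top W_Q\Delta_r+UF\big).\tag{5}$$
Note that $UU^\top=\operatorname{Cov}_\alpha(u)$ and $\|U\|_F^2\le d$.

**Query contribution.** Put $Z^Q=\omega\beta K^\top W_Q\Delta_r$. The first term of (5) is $(\lambda/\omega)UZ^Q$. Because $\Delta_rB$ is a contraction, $\Lambda(Z^QB)\le D^Q$.

**Key contribution.** Put $\zeta=\beta\|q\|\|W_K\|$ and $\widehat U=\omega\zeta U/\sqrt d$, so that $\Lambda(\widehat U)=D^K$. If $D^K=0$, then $UF=0$ and we take both factors below to be zero. Otherwise set
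$$\Xi=(I+\widehat U^\top\widehat U)^{1/2},\qquad Y^K=\sqrt{d/D^K}\;\widehat U\,\Xi^{-1},\qquad Z^K=\sqrt{D^K}\;\Xi F/\zeta .$$
The second term of (5) is $(\lambda/\omega)Y^KZ^K$. Applying $x/(1+x)\le\log(1+x)$ to the eigenvalues of $\widehat U^\top\widehat U$ gives $\|Y^K\|_F^2\le d$.

Next, $\widehat F=FB/\zeta$ satisfies $\|\widehat F\|_F^2\le\sum_j\alpha_j=1$. Since $I\preceq\Xi^2$,
$$\Lambda(Z^KB)\le\log\det\big(\Xi(I+D^K\widehat F\widehat F^\top)\Xi\big)\le D^K+D^K\|\widehat F\|_F^2\le2D^K .$$

**Complete factorization.** Let $Z_{\ell,r}$ stack $Z^Q$ and $Z^K$ over all heads, and let
$$Y_{\ell,r}=\frac\lambda\omega\,\partial_yf_r\cdot\operatorname{blockdiag}_h\big(W_V^h\,[\,U\ \ Y^K\,]\big).$$
Neither factor depends on $B$, and their product is $(J_\ell-T_\ell)_r$. The Frobenius bound follows from (2), and the bound on $\Lambda$ follows from (4). ∎

### B.3 The Information Limit

*Proof of Lemma 1.* Discard masked indices. Conditional on $\iota=j$, the vector $\xi$ has density $e^{-\psi_j}$ with
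$$\psi_j(x)=\tfrac12\|x\|^2-\langle a_j,x\rangle+\log\sum_ie^{\langle a_i,x\rangle+b_i}+\text{const}.$$
This function is convex. Its Hessian is $I+\operatorname{Cov}_{\alpha(x)}(a)$, which does not depend on $j$. Apply the reverse log-Sobolev inequality to each conditional law and average over $j$:
$$\mathbb E\log\det\big(I+\operatorname{Cov}_{\alpha(\xi)}(a)\big)\le2\big(\mathsf h(\xi)-\mathsf h(\xi\mid\iota)\big)=2I(\xi;\iota)\le2\log n.\qquad∎$$

*Proof of Proposition 2.* Condition on the input of the block, which is independent of that block's noise. Fix a head.

**Removing the matrix norms.** For $A\succeq0$ of size at most $d$, we have $\log\det(I+\kappa^2A)\le\log\det(I+A)+2d\log^+\kappa$. With $\omega=\sigma/5$, this gives
$$
\begin{aligned}
D^Q&\le\log\det\big(I+\sigma^2\beta^2\operatorname{Cov}_\alpha(k)\big)+2d\log^+(\|W_Q\|/5),\\
D^K&\le\log\det\big(I+\sigma^2\beta^2\|q\|^2\operatorname{Cov}_\alpha(u)/d\big)+2d\log^+(\|W_K\|/5).
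\end{aligned}\tag{6}
$$
Since $\|W\|\le1+\|G\|/\sqrt d$, we have $\log^+(\|W\|/5)\le(\|G\|-4\sqrt d)_+/(5\sqrt d)$. Also
$$\mathbb E(\|G\|-4\sqrt d)_+\le\int_{2\sqrt d}^\infty e^{-t^2/2}dt\le\frac{e^{-2d}}{2\sqrt d}.$$
The two correction terms in (6) therefore have total mean at most $2e^{-2d}/5\le\log n$.

**Queries.** Condition on $W_K$. Because $\|u_r\|=\sqrt d$, we have $q=\overline W_Qu_r+\sigma\xi$ with $\xi$ standard Gaussian. Lemma 1 with $a_j=\sigma\beta k_j$ bounds the mean of the first log-determinant in (6) by $2\log n$.

**Keys.** Condition on $W_Q$. The scores are affine in the Gaussian matrix of $W_K$, with coefficients
$$a_j=\frac{\sigma\beta}{\sqrt d}\,(R_{rj}^\top q)\otimes u_j .$$
Without rotations, $\operatorname{Cov}_\alpha(a)$ and $\sigma^2\beta^2\|q\|^2\operatorname{Cov}_\alpha(u)/d$ have the same nonzero eigenvalues. Lemma 1 then bounds the mean of the second log-determinant by $2\log n$. The total is $5\log n$ per head.

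**Rotary embeddings.** Almost surely $q\neq0$. Let $X$ be the Gram matrix of the vectors $\sqrt{\alpha_j}\,a_j$, and let $X_0$ be that of the vectors $\sqrt{\alpha_j}\,\sigma\beta\|q\|u_j/\sqrt d$. Let $\Theta$ be the Gram matrix of the unit vectors $R_{rj}^\top q/\|q\|$. Then $I+X=\Theta\circ(I+X_0)$.

A second-moment matrix is the covariance plus the outer product of the mean. Hence Oppenheim's inequality and (4) bound the second log-determinant in (6) by
$$\log\det(I+X_0)\le\log\det(I+X)\le\log\det(I+\operatorname{Cov}_\alpha(a))+\log(1+\sigma^2\beta^2\|q\|^2).$$
Since $\mathbb E\|q\|^2\le2d$, Lemma 1 and Jensen's inequality bound its mean by $2\log n+\log(1+2\beta^2d)$. ∎

## C THEORY OF REGIME SWITCHING ACROSS DEPTH

### C.1 The Depth-Additive Certificate

*Proof of Theorem 1.* Divide $J_\ell$, $T_\ell$ and $Y_{\ell,r}$ by $\rho_\ell$. We must then bound $\Phi(J-T)$, given
$$\|T_\ell\|_\infty\le1,\qquad\|Y_{\ell,r}\|_F^2\le a_\ell^2:=\frac{2dg_\ell^2}{\omega^2\rho_\ell^2}.$$
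Fix $t_\ell\in(0,1]$. Let $Y_\ell$ be block diagonal with blocks $Y_{\ell,r}$, and let $Z_\ell$ stack the $Z_{\ell,r}$. Thus $J_\ell-T_\ell=Y_\ell Z_\ell$. Put $P_\ell=J_\ell\cdots J_1$ and $T_{>\ell}=T_L\cdots T_{\ell+1}$, with empty products equal to $I$.

**An end-to-end factorization.** Telescoping gives
$$J-T=\sum_\ell T_{>\ell}Y_\ell Z_\ell P_{\ell-1}=\mathcal Y\mathcal Z .$$
Here $\mathcal Y$ has block columns $\sqrt{t_\ell}\,T_{>\ell}Y_\ell$, and $\mathcal Z$ has block rows $\mathcal Z_\ell=Z_\ell P_{\ell-1}/\sqrt{t_\ell}$.

**The value factor.** Fix $\ell$. For each $r$, let $w_r=\sum_i\pm s_ie_i$ with independent uniform signs, where $s_i$ and $e_i$ are the singular values and left singular vectors of $Y_{\ell,r}$. Then $\|w_r\|\le a_\ell$ always, and $\mathbb E\,ww^\top=Y_\ell Y_\ell^\top$. Therefore $\|T_{>\ell}Y_\ell\|_F^2=\mathbb E\|T_{>\ell}w\|^2\le pa_\ell^2$, and
$$\|\mathcal Y\|_F^2\le\sum_\ell pt_\ell a_\ell^2 .\tag{7}$$

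**The routing factor.** We construct matrices $S_0=I,S_1,\dots,S_L$ satisfying

- (a) $(P_\ell)_r^\top(P_\ell)_r\preceq S_\ell$ for every $r\in\mathcal A$;
- (b) $S_\ell\succeq S_{\ell-1}+\mathcal Z_\ell^\top\mathcal Z_\ell$;
- (c) $\log\det S_\ell-\log\det S_{\ell-1}\le pt_\ell a_\ell^2+4D_\ell/t_\ell$.

Property (a) holds for $\ell=0$. Given $S_{\ell-1}$, put $B=P_{\ell-1}S_{\ell-1}^{-1/2}$. By (a), $\|B_r\|\le1$ for all $r$, and hence $\|(T_\ell B)_r\|\le1$. Since $(J_\ell B)_r=(T_\ell B)_r+Y_{\ell,r}Z_{\ell,r}B$, Weyl's inequality gives
$$s_i\big((J_\ell B)_r\big)\le1+s_i(Y_{\ell,r}Z_{\ell,r}B).$$

Let $\Pi_r$ be the positive part of the symmetric matrix $(J_\ell B)_r^\top(J_\ell B)_r-I$. By Lemma 2 and Proposition 1,
$$\log\det(I+\Pi_r)=2\sum_i\log^+s_i\big((J_\ell B)_r\big)\le2\Phi(Y_{\ell,r}Z_{\ell,r}B)\le t_\ell a_\ell^2+\frac{2D_{\ell,r}}{t_\ell}.\tag{8}$$
Define
$$S_\ell=S_{\ell-1}^{1/2}\Big(I+\sum_r\Pi_r+\frac1{t_\ell}\sum_r(Z_{\ell,r}B)^\top Z_{\ell,r}B\Big)S_{\ell-1}^{1/2}.$$

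Property (a) holds because $P_\ell=J_\ell BS_{\ell-1}^{1/2}$ and $(J_\ell B)_r^\top(J_\ell B)_r\preceq I+\Pi_r$. Property (b) holds because $BS_{\ell-1}^{1/2}=P_{\ell-1}$. Property (c) follows from (4), (8) and $\Lambda(Z_{\ell,r}B/\sqrt{t_\ell})\le2D_{\ell,r}/t_\ell$. Consequently,
$$\Lambda(\mathcal Z)\le\log\det S_L\le\sum_\ell\big(pt_\ell a_\ell^2+4D_\ell/t_\ell\big).\tag{9}$$

**Optimization.** Lemma 2 with $t=1$, together with (7) and (9), gives
$$\Phi(J-T)\le\sum_\ell\big(pt_\ell a_\ell^2+2D_\ell/t_\ell\big).$$
For $x,y\ge0$ we have $\inf_{0<t\le1}(tx+y/t)\le2\sqrt{xy}+y$. Applying this with $x=pa_\ell^2$ and $y=2D_\ell$ proves the theorem. ∎

### C.2 The Spectral Law and Its Consequences

*Proof of Theorem 2.* On $\mathcal E$, apply Theorem 1 with $\omega=\sigma/5$. Its right side is nonnegative and is defined off $\mathcal E$ as well, so we may drop the indicator there. Proposition 2 gives $\mathbb ED_\ell\le5pH\log n=5pd\eta^2$. Jensen's inequality and $20\sqrt5<45$ give (3). ∎

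*Proof of Corollary 1.* On a subspace as in Definition 1,
$$\|(J-T)v\|\ge(1-\sqrt{1-\tau})\|v\|\ge\tfrac\tau2\|v\| .$$
So $J-T$ has at least $d_{\rm sw}(\tau)$ singular values of size at least $\tau/2$. Each contributes to $\Phi((J-T)/\rho^L)$ at least
$$\log\big(1+\tfrac\tau2\rho^{-L}\big)\ge\tfrac\tau2\log(1+\rho^{-L})\ge\tfrac\tau2L\log(1/\rho).$$
The right side of (3) is $L\chi$, which proves part 1.

For part 2, note that $\|T\|\le\sqrt p\,\rho^L$ on $\mathcal E$. Each index counted therefore has $s_i(J-T)>e^{\gamma L}\rho^L$ and contributes more than $\gamma L$. ∎

*Proof of Corollary 2.* We have $g_\ell/\rho_\ell\le1-1/\rho_\ell\le\log\rho_\ell$, so the inequality follows from (3).

If at most $k$ singular values of $J-T$ exceed $\varepsilon$, Weyl's inequality gives $s_{i+k}(J)\le s_i(T)+\varepsilon$. The same holds with $J$ and $T$ exchanged. The Lévy distance is thus at most $\max\{\varepsilon,k/(pd)\}$. For each fixed $\varepsilon$, the ratio $k/(pd)$ tends to zero in probability. ∎

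### C.3 Sharpness

The upper bound in Theorem 3 is trivial if $\eta\ge\sigma$. Otherwise $\eta^2\le\eta/\sigma$, and Corollary 1 gives the bound $110\eta/(\sigma\tau\log2)\le160\eta/(\sigma\tau)$.

For the lower bound it suffices to take $\tau=1$. For a square matrix $A$, put
$$\Psi(A)=\sum_i\log^+\big(1/s_i(A)\big).$$
Since $e^{\Psi(A)}=\max_{k\ge0}\|\wedge^kA^{-1}\|$, we have $\Psi(AB)\le\Psi(A)+\Psi(B)$.

**Lemma 3.** *Let $A=I+\sigma G/\sqrt d$, where $G$ is a $k\times k$ standard Gaussian matrix, $k\le d$ and $\sigma\le1$. Then $\mathbb E\Psi(A)\le3k$.*

*Proof.* A Gaussian variable with mean $1$ has density at most $1/2$ on $[-1/2,1/2]$, whatever its variance. By scaling, every Gaussian variable $X$ satisfies $\mathbb E\log|X|\ge\log|\mathbb EX|-2$.

Given all rows but one, $\det A$ is Gaussian. Replacing the rows by their means one at a time gives $\mathbb E\log|\det A|\ge-2k$. Finally, $\Psi(A)\le\frac12\|A\|_F^2-\log|\det A|$ and $\mathbb E\|A\|_F^2\le2k$. ∎

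Let $n_0=\lfloor n/2\rfloor$. For a code $\theta_1,\dots,\theta_{n_0}\in\{\pm1\}^m$, let $\Gamma(w)$ be the covariance of the codewords under weights proportional to $e^{\langle w,\theta_j\rangle}$.

**Lemma 4.** *Suppose $d_h\ge9$, $1\le m\le d_h/3$ and $n\ge d_h^{12}$. Put $b=\frac1{31}\min\{1,\sqrt{(\log n)/m}\}$. Let $w=bA^\top\xi$, where $A$ is as in Lemma 3 with $k=m$, and $\xi$ is an independent standard Gaussian vector. Then some code satisfies $\mathbb E\Psi(\Gamma(w))\le C_1m$, where $C_1$ is an absolute constant.*

*Proof.* Draw the codewords uniformly and independently. Put
$$\nu_j=\frac{e^{\langle w,\theta_j\rangle}}{\prod_i\cosh w_i},\qquad\tilde\theta_j=(1,\theta_j),\qquad\widehat M=\frac1{n_0}\sum_j\nu_j\tilde\theta_j\tilde\theta_j^\top,\qquad M=\mathbb E[\widehat M\mid w].$$
The matrix $M$ is the second moment of $(1,\theta)$ under a product measure with variances $\cosh^{-2}w_i\ge e^{-w_i^2}$.

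Call the pair consisting of the code and $w$ *good* if $\|\widehat M-M\|\le e^{-\|w\|^2}/(2m+2)$. We have $\mathbb E[\nu_j^2\mid w]=\prod_i(1+\tanh^2w_i)\le e^{\|w\|^2}$. Chebyshev's inequality in Frobenius norm therefore gives
$$\mathbb P(\text{not good}\mid w)\le4(m+1)^4e^{3\|w\|^2}/n_0.\tag{10}$$

**Good pairs.** Let $v$ be a unit vector, let $a$ be the weighted mean of $\langle v,\theta_j\rangle$, and put $\tilde v=(-a,v)$. Then $\|\tilde v\|^2\le m+1$. For a good pair, $\widehat M_{00}\le2$ and
$$v^\top\Gamma(w)v=\frac{\tilde v^\top\widehat M\tilde v}{\widehat M_{00}}\ge\frac12\Big(\sum_iv_i^2e^{-w_i^2}-\frac12e^{-\|w\|^2}\Big)\ge\frac14\sum_iv_i^2e^{-w_i^2}.$$
Thus $\Psi(\Gamma(w))\le m\log4+\|w\|^2$.

**Other pairs.** Let $\mathcal G$ be the event that the code is good at $w=0$. By (10), $\mathbb P(\mathcal G)\ge1/2$. Every softmax weight is at least $e^{-2\|w\|_1}/n_0$. On $\mathcal G$ this gives $\Gamma(w)\succeq e^{-2\|w\|_1}\Gamma(0)\succeq e^{-2\|w\|_1}I/4$. Hence, on $\mathcal G$,
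$$\Psi(\Gamma(w))\le m\log4+\|w\|^2+2m\|w\|_1\mathbf 1_{\text{not good}} .\tag{11}$$

**Averaging.** Except with probability at most $e^{-d/2}+e^{-2m}$, we have $\|A\|\le4$ and $\|\xi\|^2\le10\max\{m,\log n\}$. The second estimate uses $\mathbb Ee^{\|\xi\|^2/4}=2^{m/2}$. In that case $\|w\|^2\le(\log n)/6$. By (10),
$$\mathbb P(\text{not good})\le e^{-d/2}+e^{-2m}+12d_h^4/\sqrt n=O(m^{-2}).$$
Moreover, $\mathbb E\|w\|^2\le2m$ and $\mathbb E\|w\|_1^2\le2m^2$. By Cauchy–Schwarz, the right side of (11) has mean $O(m)$. Conditioning on $\mathcal G$ at most doubles this mean, so some code in $\mathcal G$ has the required property. ∎

*Proof of the lower bound in Theorem 3.* Let $c_0\le1/3$ be a small absolute constant, assume $d_h\ge c_0^{-2}$, and set
$$m=\Big\lfloor c_0\min\big\{d_h,\ \sigma^{-1}\sqrt{d_h\log n}\big\}\Big\rfloor\ge1 .$$
Take $b$ and the code from Lemma 4. Since $m+Hm+1\le d$, we can reserve disjoint coordinates for a *code space* $\mathbb R^m$, a *state space* $(\mathbb R^m)^H$ and a unit vector $e_0$.

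**Construction.** Let $N(x)=\sqrt d\,x/\|x\|$, and use independent noise in all matrices.

- The first $n_0$ tokens equal $\sqrt{d/m}\,\theta_j$ in the code space. They attend only to themselves, and their maps $f_j$ are constant and return this value.
- The remaining tokens are *readers*, which attend only to the first $n_0$ tokens. A reader has the form $z+\sqrt d\,e_0$ with $z$ in the state space, and initially $z=0$.
- The matrix $\overline W_Q^h$ extracts the $h$-th part of the state, and $\overline W_K^h$ extracts the code. We set $W_V^h=\overline W_K^h/(2\sqrt H)$ and $\beta^h=b\sigma^{-1}\sqrt{m/d}$. Unmasked biases are zero.
- In block $\ell$, a reader's new state has coordinates $z_i'=\operatorname{dist}(y_i-o_\ell,\,2\delta\mathbb Z)$, where $\delta>0$.

Each $y_i$ has at most countably many atoms. We can therefore choose the offsets $o_\ell$ successively so that the corners of the sawtooth are almost surely avoided.

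Let $\mathcal A$ consist of the last $p$ tokens. It contains at least $p/2$ readers. We have $\partial_xf_r=0$, $\|\partial_yf_r\|\le1$ and $\|N'\|\le1$ along the forward pass. Thus (2) holds with $\rho_\ell=g_\ell=1/2$.

**The Jacobian.** No token attends to a reader. Hence $T$ vanishes on reader states, and $J$ maps the state space of each reader into itself. All readers evolve identically, and on each state space $J$ acts as
$$E_LM_L^\delta\cdots E_1M_1^\delta.\tag{12}$$
Here $E_\ell$ is a diagonal sign matrix, and $M_\ell^\delta=\partial y/\partial z$ is evaluated at the current state, which lies in $[0,\delta]^{Hm}$. For each realization of the noise, $M_\ell^\delta$ converges as $\delta\to0$ to the value $M_\ell$ at $z=0$.

At $z=0$, the query of head $h$ is $\sigma\xi_h$ with $\xi_h$ standard Gaussian. Its keys are $\sqrt{d/m}\,A_h\theta_j$, and the stacked queries have derivative $A_0$ in $z$. The matrices $A_h$ and $A_0$ are as in Lemma 3, of sizes $m$ and $Hm$. Differentiating the softmax gives
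$$M_\ell=\kappa\cdot\operatorname{blockdiag}_h\big(\Gamma(bA_h^\top\xi_h)A_h^\top\big)\,A_0,\qquad\kappa=\frac b{2\sigma}\sqrt{\frac{d_h}m}\ge\frac1{62\sqrt{c_0}} .$$
By Lemmas 3 and 4, $\mathbb E\Psi(M_\ell/\kappa)\le(C_1+6)Hm$. Choose $c_0$ so that $\log\kappa\ge4(C_1+6)$.

**Counting expanding directions.** Let $k_\delta$ be the number of singular values of (12) that exceed $1$. After dividing (12) by $\kappa^L$, every other singular value contributes at least $L\log\kappa$ to $\Psi$. By subadditivity,
$$k_\delta\ge Hm-\frac{\sum_\ell\Psi(M_\ell^\delta/\kappa)}{L\log\kappa}.$$
Each $M_\ell$ is almost surely invertible, and $\Psi$ is continuous at invertible matrices. Fatou's lemma therefore gives $\liminf_{\delta\to0}\mathbb Ek_\delta\ge3Hm/4$. Fix $\delta$ with $\mathbb Ek_\delta\ge Hm/2$.

Take the direct sum, over the readers in $\mathcal A$, of the corresponding right singular subspaces. Every nonzero vector in it satisfies $Tv=0$ and $\|Jv\|>\|v\|$. Hence
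$$\mathbb E\,d_{\rm sw}(1)\ge\frac{pHm}4\ge\frac{c_0}8\,pd\,\min\Big\{1,\frac\eta\sigma\Big\}.\qquad∎$$
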